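# How Many Covariate Values Does a Softmax Gating Gaussian Mixture of Experts Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of softmax gating Gaussian mixtures of experts assumes a continuous covariate. We determine how discrete the covariate may be. With $k$ experts and $k$ known, all parameters are identifiable up to translation of the gate, and estimable at a nearly parametric rate, if every hyperplane has probability less than $1/(k+\sqrt k)$. The number $k+\sqrt k$ is optimal when $k$ is a square, and within $2/\sqrt k$ of optimal in general. It also suffices that $2k-2$ hyperplanes cannot cover the covariate, and this number is optimal for every $k\ge2$. With constant mixing weights, $k$ suffices in both statements. For a random design in $\mathbb R^d$, over-fitting changes the answer exponentially. An exact-fitted model needs on the order of $d\log k$ design points, up to a factor $\log\log k$. An over-fitted model with $k$ components needs $\Theta(d\sqrt k)$. With fewer points, it can reproduce the law of the data exactly while omitting a true expert.

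## 1 Introduction

A softmax gating Gaussian mixture of experts [8] describes a response by several linear regressions, with weights that depend on the covariate through a softmax function. Nguyen, Nguyen and Ho [12] studied how fast maximum likelihood recovers its parameters. Their analysis, like the identifiability theorem of Jiang and Tanner [9] and later work on the model [4], concerns continuous covariates. Yet doses, ratings and the settings of a replicated experiment take finitely many values. This raises a question that, to our knowledge, has not been studied for this model:

*How discrete can the covariate be before the gate or the experts can no longer be estimated, and does over-fitting change the answer?*

For constant mixing weights, the standard result is due to Hennig [6]; see also [5, Section 5.2]. A mixture of $k$ regressions is identifiable if the covariate values cannot be covered by $k$ hyperplanes. In one dimension, the problem is close to reconstructing a planar point set from its projections. For that problem, Matoušek, Přívětivý and Škovroň [11] showed that $O(\log k\log\log k)$ generic projections determine every set of $k$ points.

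For softmax gates and continuous covariates, Zhang and Zhang [15] recently proved the conjecture of [7, 12] on the polynomial system that governs over-fitted rates. They also observed that replicating all experts with a common shift of their gates leaves the density unchanged. An over-fitted gate therefore need not be identifiable under any covariate law, and in the over-fitted setting we ask only for the experts.

**Problem setting:** Let $X\in\mathbb R^d$ have a law $P_X$ with bounded support. A mixing measure $G$ is given by a finite list of atoms $\theta_i=(\beta_{0i},\beta_{1i},a_i,b_i,\sigma_i)$. Atom $i$ has *logit* $\lambda_i(x)=\beta_{1i}^\top x+\beta_{0i}$, *expert* $\eta_i=(a_i,b_i,\sigma_i)$ and mean $\mu_i(x)=a_i^\top x+b_i$. The conditional density is

$$
g_G(y|x)=\sum_i\pi_i(x)f(y|\mu_i(x),\sigma_i),\qquad \pi_i(x)=\frac{e^{\lambda_i(x)}}{\sum_je^{\lambda_j(x)}},
$$

where $f(\cdot|\mu,\sigma)$ is the Gaussian density with mean $\mu$ and variance $\sigma>0$. We observe $n$ independent pairs $(X_i,Y_i)$ generated by a measure $G_*$ with $k_*$ atoms and pairwise distinct experts.

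Write $\mathcal E(G)$ for the set of experts of $G$. Write $G\sim G_*$ if $g_G(\cdot|x)=g_{G_*}(\cdot|x)$ for $P_X$-almost every $x$. A *translate* of $G_*$ is obtained by relabelling its atoms and adding one affine function to all logits.

**Maximum likelihood estimation:** Let $\mathcal O_k$ be the set of measures with at most $k$ atoms. Let $\mathcal O_k(\Theta)$ be the subset with atoms in a compact set $\Theta$ that contains the true atoms. As in [12], fitted experts may repeat. The maximum likelihood estimator (MLE) $\widehat G_n$ maximizes $\sum_i\log g_G(Y_i|X_i)$ over $\mathcal O_k(\Theta)$. The model is exact-fitted if $k=k_*$ and over-fitted if $k>k_*$.

**Challenges from discrete covariates:** Two distinct experts *collide* at $x$ if they have the same mean and variance there. This happens on at most a hyperplane. When hyperplanes carry mass, two difficulties arise.

**(i)** At a collision, only the sum of the colliding weights is visible. A single softmax weight does not reveal its logit either, since the denominator is unknown. A difference of logits is read off directly only where two experts are free of collisions together.

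**(ii)** An over-fitted model can give several atoms to one expert. The numerator of that expert's weight is then a sum of exponentials, which can interpolate on a finite design.

**Main contributions:** Let $\alpha(P_X)$ be the supremum of the probabilities of affine hyperplanes. Let $\operatorname{cov}(P_X)$ be the least number of affine hyperplanes whose union has probability one, or $\infty$ if no finite number suffices. A *design* is the uniform law on distinct points $x_1,\dots,x_L$. It is in *general position* if any $d+1$ or fewer of its points are affinely independent. Table 1 summarizes our results.

**1. Exact-fitted settings.** The parametric rate of [12] holds if $\operatorname{cov}(P_X)>2k-2$ or if $\alpha(P_X)<1/(k+\sqrt k)$. We construct matching counterexamples in which only the gate is ambiguous. In particular, Hennig's condition is insufficient for every $k\ge3$. For almost every design, about $d\log k$ points are enough, simultaneously for all true parameters.

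**2. Over-fitted settings.** For almost every design, order $d\sqrt k$ points are necessary and sufficient to recover the experts of all true models with $k_*\le k$. This holds in every dimension.

| Setting and target | Covariate law | Sufficient | Insufficient |
|---|---|---|---|
| Exact-fitted, all parameters | arbitrary | $\operatorname{cov}\ge2k-1$ | $\operatorname{cov}=2k-2$ |
| | arbitrary | $1/\alpha>k+\sqrt k$ | $1/\alpha=\kappa(k)$ |
| | general position | $L>(k+\sqrt k)d$ | $L=\kappa(k)d-O_k(1)$ |
| | generic design | $L\gtrsim d\log k\log\log 8k$ | $L\le d(1+\lfloor\log_2k\rfloor)$ |
| Over-fitted, experts | generic design | $L\gtrsim d\sqrt k$ | $L\le d\lfloor\sqrt k\rfloor$ |

*Table 1. The number $\kappa(k)$ equals $k+\sqrt k$ for square $k$ and is always at least $k+\sqrt k-2/\sqrt k$. The first three counterexamples use $d\ge3k$. The constants in the last two rows are absolute.*

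**Practical implication:** A full factorial experiment with more than $k+\sqrt k$ levels per factor identifies every exact-fitted model. For large $k$, randomly placed points do so far more economically. However, a design that is adequate for the true number of experts may become inadequate when more components are fitted, and replication does not repair it.

**Organization:** Section 2 collects background. Section 3 states the results and outlines their proofs, and Section 4 discusses what remains open. Complete proofs are in the appendices.

**Notation:** We write $[k]=\{1,\dots,k\}$. The Hellinger and total variation distances are $h$ and $V$, normalized so that $V\le\sqrt2\,h$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$. Logarithms are natural unless a base is shown.

## 2 Background

Collision at $x$ splits any family of distinct experts into *classes*. An expert is *isolated* at $x$ if its class is a singleton. For an expert $\eta$, put

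$$
w_\eta(x)=\sum_{i:\eta_i=\eta}e^{\lambda_i(x)},\qquad Z(x)=\sum_\eta w_\eta(x).
$$

Define $w_\eta^*$ and $Z^*$ from $G_*$ in the same way. The first proposition says what one covariate value reveals.

**Proposition 1 (Identifiability at a point).** *The functions $\partial_\mu^qf(\cdot|\mu,\sigma)$, indexed by $(q,\mu,\sigma)$, are linearly independent. Consequently, $g_G(\cdot|x)=g_{G_*}(\cdot|x)$ if and only if every class $C$ of $\mathcal E(G)\cup\mathcal E(G_*)$ at $x$ satisfies*

$$
\sum_{\eta\in C}\frac{w_\eta(x)}{Z(x)}=\sum_{\eta\in C}\frac{w_\eta^*(x)}{Z^*(x)}. \tag{1}
$$

The density estimation rate of [12, Proposition 2] does not need a continuous covariate.

**Proposition 2 (Density estimation rate).** *For $k\ge k_*$ there are $c,C>0$ such that*

$$
\mathbb P\Big(\mathbb E_X\,h\big(g_{\widehat G_n}(\cdot|X),g_{G_*}(\cdot|X)\big)>C\sqrt{\log n/n}\Big)\lesssim n^{-c}.
$$

Both propositions are standard, and Appendix B.1 gives the arguments.

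**Generic designs:** We call a design *generic* if it has two properties.

- **(G1)** Its $Ld$ coordinates are algebraically independent over $\mathbb Q$.
- **(G2)** For every $m$, a function $\sum_{j=1}^mc_je^{\beta_j^\top x}$ that is not identically zero vanishes at no more than $m(d+1)$ design points.

Property (G1) implies general position. Almost every design is generic (Appendix B.2), and the exceptional set does not depend on $G_*$.

## 3 Design Thresholds for the Maximum Likelihood Estimator

### 3.1 Exact-fitted Settings

We say that $P_X$ *identifies order $k$* if, for every $G_*$ with $k_*=k$, each $G\in\mathcal O_k$ with $G\sim G_*$ is a translate of $G_*$. If $G$ has $k$ atoms, define

$$
\mathcal D_1(G,G_*)=\min_\tau\inf_{t_1,t_2}\sum_{j=1}^k\big\|\theta_{\tau(j)}-\theta_j^*-(t_1,t_2,0,0,0)\big\|,
$$

where $\tau$ ranges over permutations. If $G$ has fewer atoms, put $\mathcal D_1=1$.

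The first lemma is the source of the numbers $2k-2$ and $k+\sqrt k$.

**Lemma 1.** *Fix $k\ge2$ distinct experts, affine functions $\Delta_1,\dots,\Delta_k$ that are not all equal, and a function $c$. Suppose that, for almost every $x$, each class $C$ at $x$ satisfies*

$$
\min_{i\in C}\Delta_i(x)\le c(x)\le\max_{i\in C}\Delta_i(x). \tag{2}
$$

*Then $\operatorname{cov}(P_X)\le2k-2$ and $\alpha(P_X)\ge1/(k+\sqrt k)$.*

The second says that collisions are rare on a generic design, even for experts chosen after the design. Put

$$
\Lambda=2\log(2k)\,\min\big\{4(d+1)\log(3\log2k),\ d+1+4k^2\big\}.
$$

**Lemma 2.** *Fix a generic design and a nonempty family of at most $2k$ distinct experts. For each member, count the design points at which it collides with another member. The average of these counts is at most $\Lambda$.*

The lemmas are proved in Appendices B.3 and B.4.

**Theorem 1.** *Let $k=k_*\ge2$, and assume one of the following:*

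*(a) $\operatorname{cov}(P_X)>2k-2$;*

*(b) $\alpha(P_X)<1/(k+\sqrt k)$;*

*(c) $P_X$ is a generic design with $L>5\Lambda$.*

*Then $P_X$ identifies order $k$. Moreover, there is $C_1>0$, depending on $G_*$, $\Theta$ and $P_X$, such that*

$$
\mathbb E_X\,h\big(g_G(\cdot|X),g_{G_*}(\cdot|X)\big)\ge C_1\mathcal D_1(G,G_*)\qquad\text{for all }G\in\mathcal O_k(\Theta). \tag{3}
$$

*Hence $\mathcal D_1(\widehat G_n,G_*)\lesssim\sqrt{\log n/n}$ with probability $1-O(n^{-c})$.*

For the converse, let $s$ be the largest integer with $0\le s\le\sqrt k$ and $s\equiv k\pmod2$. Define

$$
\kappa(k)=\frac{2(s+1)k(k-1)}{(2s+1)k-s(s+2)}.
$$

**Theorem 2.** *Let $k\ge2$. Then $k+\sqrt k-2/\sqrt k\le\kappa(k)\le k+\sqrt k$, with equality on the right when $k$ is a square. Each of the following fails to identify order $k$:*

*(a) for every $d\ge3k$, some law with $\operatorname{cov}(P_X)=2k-2$;*

*(b) for every $d\ge3k$, some law with $\alpha(P_X)=1/\kappa(k)$, and, for all large $d$, some design in general position with $\kappa(k)d-O_k(1)$ points;*

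*(c) for every $d$, every design with $L\le d(1+\lfloor\log_2k\rfloor)$.*

*In (a) and (b), the two indistinguishable measures have the same $k$ distinct experts.*

The proofs are in Appendices A.1 and A.2. We add three comments.

**(i) Small orders.** We have $\kappa(2)=2$, $\kappa(3)=4$ and $\kappa(4)=6$, and each equals $2k-2$. The critical hyperplane probabilities for two, three and four experts are therefore exactly $1/2$, $1/4$ and $1/6$.

**(ii) Finite designs.** A design in general position has $\alpha\le d/L$, so any $L>(k+\sqrt k)d$ suffices. For generic designs, the two theorems differ by a factor $O(\log\log 8k)$. They match up to a constant when $d\ge k^2$.

**(iii) Variances.** The counterexamples have a common variance. Requiring distinct variances does not restore uniform consistency. If expert $i$ is given variance $1+i\varepsilon$ in both measures, their Hellinger distance tends to zero with $\varepsilon$, while the measures stay apart.

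### 3.2 Over-fitted Settings

Let $\mathcal D_2(G,G_*)$ be the Hausdorff distance between $\mathcal E(G)$ and $\mathcal E(G_*)$.

**Theorem 3.** *Let $k>k_*$, and assume one of the following:*

*(a) $\operatorname{cov}(P_X)>k_*$, in which case put $r=2(k-k_*+1)$;*

*(b) $P_X$ is a generic design with $L>2\Lambda+4(d+1)\lceil\sqrt k\rceil$, in which case put $r=2k$.*

*Then every $G\in\mathcal O_k$ with $G\sim G_*$ has $\mathcal E(G)=\mathcal E(G_*)$. Moreover, there is $C_2>0$, depending on $G_*$, $k$, $\Theta$ and $P_X$, such that*

$$
\mathbb E_X\,h\big(g_G(\cdot|X),g_{G_*}(\cdot|X)\big)\ge C_2\mathcal D_2(G,G_*)^r\qquad\text{for all }G\in\mathcal O_k(\Theta). \tag{4}
$$

*Hence $\mathcal D_2(\widehat G_n,G_*)\lesssim(\log n/n)^{1/(2r)}$ with probability $1-O(n^{-c})$.*

Condition (a) is Hennig's, and on a design it requires more than $k_*d$ points. Condition (b) requires only $O(d\sqrt k)$ points, whatever the value of $k_*$. This order cannot be improved.

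**Theorem 4.** *Let $k\ge3$, and fix any design in general position with $L\le d\lfloor\sqrt k\rfloor$. There are $G_*$ with $k_*=\lfloor\sqrt k\rfloor+1$ and $G\in\mathcal O_k$ such that $G\sim G_*$, but some true expert does not belong to $\mathcal E(G)$. The true gate slopes may be prescribed arbitrarily.*

The proofs are in Appendices A.3 and A.4.

**Comparison with covariate-free gates:** The jump from $\log k$ to $\sqrt k$ is caused by the gate slopes. Suppose both measures have constant weights, and consider the experts whose weights differ. By (1), each of them collides with another such expert at every design point. On a generic design, Lemma 2 rules this out once $L>\Lambda$, whether or not the model is over-fitted.

### 3.3 Proof Sketch

**Exact-fitted settings:** Suppose two measures share their experts, and let $\Delta_i$ be the difference of their $i$th logits. All experts isolated at $x$ have the same value of $\Delta_i(x)$. If $S$ experts are isolated, then at least $(k-S)/2$ pairs satisfy $\mu_i(x)=\mu_j(x)$, and $\binom S2$ pairs satisfy $\Delta_i(x)=\Delta_j(x)$. Either kind of equation normally defines a hyperplane. The two counts balance at $S=\sqrt k$, which gives the threshold. To attain it, we make the means and logits separate coordinates of $x$, and solve (1) along a random matching of the experts.

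**Over-fitted settings:** A true expert can hide behind about $L/d$ others, colliding with each at $d$ design points. To absorb its weight, each of those experts uses about $L/d$ atoms. This costs $(L/d)^2$ atoms. Conversely, at most $\sqrt k$ experts have more than $\sqrt k$ atoms. We discard the design points where they interfere, and treat the other experts with Lemma 2 and (G2).

## 4 Discussion

Continuity of the covariate can be replaced by quantitative conditions, and those conditions are stricter for softmax gates than for constant weights. Several questions remain open.

First, we have not removed the factor $\log\log k$ for exact-fitted generic designs in low dimension. The same gap appears in [11].

Second, for nonsquare $k\ge5$ we determine the critical value of $1/\alpha$ only to within $2/\sqrt k$.

Third, our extremal laws use $d\ge3k$. In a fixed dimension, the hyperplane thresholds may be smaller.

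Finally, Theorems 3 and 4 give the order of the design size. We do not claim that the exponent $r=2k$ in Theorem 3(b) is optimal.

## A Proofs of Main Results

When $G\sim G_*$, put $\mathcal U=\mathcal E(G)\cup\mathcal E(G_*)$, so that $|\mathcal U|\le2k$. An expert in $\mathcal U$ is *missing* if it is true but not fitted, and *spurious* if it is fitted but not true. In either case we call it *unmatched*. By (1), an unmatched expert collides with an expert of the other measure at almost every $x$. The *multiplicity* of an expert is the number of atoms of $G$ that carry it.

### A.1 Proof of Theorem 1

Let $G\in\mathcal O_k$ satisfy $G\sim G_*$.

**Step 1: Identifiability under (a) or (b).** Both conditions imply $\operatorname{cov}(P_X)>k$. A missing expert would collide almost surely with one of at most $k$ fitted experts, which would give $\operatorname{cov}(P_X)\le k$. Thus no expert is missing, and we may label the atoms so that $\eta_i=\eta_i^*$ for all $i\in[k]$.

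Put $\Delta_i=\lambda_i-\lambda_i^*$ and $c=\log(Z/Z^*)$. Equation (1) becomes

$$
\sum_{i\in C}\pi_i^*(x)\big(e^{\Delta_i(x)-c(x)}-1\big)=0.
$$

This implies (2). By Lemma 1 all the $\Delta_i$ are equal, so $G$ is a translate of $G_*$.

**Step 2: Identifiability under (c).** Call a true expert *simple* if its multiplicity is one, and *repeated* if it is larger. Since $G$ has at most $k_*$ atoms, there are no more repeated experts than missing ones.

In a nonempty family $\mathcal S\subseteq\mathcal U$, call a member *crowded* if it collides with other members at more than $2\Lambda$ design points. We claim:

$$
\text{If every unmatched expert is a crowded member of }\mathcal S,\text{ then }\mathcal S\text{ has a simple uncrowded member.} \tag{5}
$$

By Lemma 2, fewer than $|\mathcal S|/2$ members are crowded. The missing experts are among them, so fewer than $|\mathcal S|/2$ experts are repeated. Some member is therefore neither crowded nor repeated. It is not unmatched, so it is simple.

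Apply (5) to $\mathcal U$. We obtain a simple expert $\eta_0$ that is isolated on a set $B$ of at least $L-2\Lambda$ design points. Translate $G$ so that $w_{\eta_0}\equiv w_{\eta_0}^*$. Then (1) gives $Z=Z^*$ on $B$, so $w_\eta-w_\eta^*$ sums to zero over every class there.

Let $\mathcal S=\{\eta\in\mathcal U:w_\eta\not\equiv w_\eta^*\}$, and suppose it is nonempty. For an unmatched expert, $w_\eta-w_\eta^*$ never vanishes. Such an expert belongs to $\mathcal S$ and collides within $\mathcal S$ at every point of $B$. It is crowded because $|B|>2\Lambda$.

By (5), there is a simple uncrowded $\eta\in\mathcal S$. At no fewer than $L-4\Lambda>\Lambda\ge d$ points of $B$, it collides with no other member of $\mathcal S$, and so $w_\eta=w_\eta^*$ there. The logarithms of these two functions are affine and agree at $d+1$ affinely independent points. They are therefore identical, a contradiction.

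Thus $\mathcal S$ is empty. No expert is missing, so each true expert has exactly one atom, and the logits agree.

**Step 3: Linearization.** Suppose (3) fails. Then there are $G_n\in\mathcal O_k(\Theta)$ with $\mathcal D_1(G_n,G_*)>0$ and

$$
\mathbb E_XV(g_{G_n},g_{G_*})\big/\mathcal D_1(G_n,G_*)\to0.
$$

The loss is bounded. By compactness and Fatou's lemma, a subsequence converges atom by atom to some $G\sim G_*$. By Steps 1 and 2, this limit is a translate of $G_*$.

Relabel the atoms and translate each $G_n$ so that its first logit is $\lambda_1^*$. Then $\varepsilon_n=\sum_i\|\theta_i^n-\theta_i^*\|$ tends to zero and is at least $\mathcal D_1(G_n,G_*)$. Along a further subsequence, the increments divided by $\varepsilon_n$ converge to a nonzero direction $(\dot\lambda_i,\dot\mu_i,\dot\sigma_i)_{i\le k}$. Here $\dot\lambda_i$ and $\dot\mu_i$ are affine functions, and $\dot\lambda_1=0$.

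Put $\dot c=\sum_i\pi_i^*\dot\lambda_i$ and $f_i=f(y|\mu_i^*(x),\sigma_i^*)$. Fatou's lemma and the identity $\partial_\sigma f=\frac12\partial_\mu^2f$ give

$$
\sum_i\pi_i^*\Big[(\dot\lambda_i-\dot c)f_i+\dot\mu_i\,\partial_\mu f_i+\tfrac12\dot\sigma_i\,\partial_\mu^2f_i\Big]=0
$$

almost everywhere. By Proposition 1, for almost every $x$, every class $C$ of true experts satisfies

$$
\sum_{i\in C}\pi_i^*(x)\big(\dot\lambda_i(x)-\dot c(x),\ \dot\mu_i(x),\ \dot\sigma_i\big)=0. \tag{6}
$$

**Step 4: The direction vanishes.** Assume (a) or (b). Expert $i$ is isolated outside $k-1$ hyperplanes, and there (6) gives $\dot\mu_i(x)=\dot\sigma_i=0$ almost surely. Since $\operatorname{cov}(P_X)>k$, we get $\dot\mu_i\equiv0$ and $\dot\sigma_i=0$. The first coordinate of (6) implies (2) for the functions $\dot\lambda_i$. By Lemma 1, they all equal $\dot\lambda_1=0$.

Assume (c). By Lemma 2, some expert $j$ is isolated at $L-\Lambda$ or more points, and $\dot c=\dot\lambda_j$ at those points. Consider the experts $i$ for which $(\dot\lambda_i-\dot\lambda_j,\dot\mu_i,\dot\sigma_i)$ is not identically zero. If there are any, one of them collides with the others at no more than $\Lambda$ points. By (6), its triple vanishes at $L-2\Lambda>d$ or more points, and hence identically. So there are no such experts, and again the direction is zero.

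This contradiction proves (3). Proposition 2 then gives the rate. ∎

### A.2 Proof of Theorem 2

**Step 1: A law for each partition.** Write $x=(u,v,\delta,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^k\times\mathbb R^{d-3k}$. In both $G_*$ and $G$, let expert $i$ have mean $u_i$ and variance one. Give it logit $v_i$ in $G_*$ and logit $v_i+\delta_i$ in $G$. These measures are not translates.

Fix a partition $\mathcal P$ of $[k]$, and choose a leader in each block of size at least two. Draw the following parameters independently and uniformly from $(1,2)$:

- a number $c$, and the coordinates of $z$;
- a number $u_B$ for each block $B$;
- a number $t_i$ for each index that is not a singleton;
- the coordinate $v_i$ for each index that is not a leader.

Set $u_i=u_B$ for $i\in B$, and set $\delta_i=c$ for singletons. In a block $B$ with leader $i$, set

$$
\delta_i=c+t_i,\qquad \delta_j=c-t_j\quad(j\in B\setminus\{i\}),
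$$

$$
v_i=\log\sum_{j\in B\setminus\{i\}}e^{v_j}(1-e^{-t_j})-\log(e^{t_i}-1).
$$

Let $Q_{\mathcal P}$ be the resulting law of $x$. It has bounded support. The experts in each block collide, and every block satisfies

$$
\sum_{j\in B}e^{v_j+\delta_j}=e^c\sum_{j\in B}e^{v_j}.
$$

Hence $G\sim G_*$ under every mixture of the laws $Q_{\mathcal P}$.

Consider a hyperplane

$$
H=\{A_0+\xi^\top u+\zeta^\top v+\gamma^\top\delta+\omega^\top z=0\}.
$$

Its defining function is analytic in the parameters. Thus $Q_{\mathcal P}(H)=0$ unless that function vanishes identically, in which case $Q_{\mathcal P}(H)=1$. In the latter case, differentiating twice in $t_i$ gives $\zeta_i=0$ for each leader $i$. What remains is affine in the parameters. Comparing coefficients gives $A_0=0$, $\zeta=0$, $\omega=0$, and

$$
\xi\text{ sums to zero on each block},\qquad \gamma\text{ is supported on singletons and sums to zero}. \tag{7}
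$$

In particular, either $\gamma$ has at least two nonzero entries, or $\gamma=0$ and $\xi\ne0$.

**Step 2: The covering number.** We use the following lemma, proved in Appendix B.5.

**Lemma 3.** *Let $\Xi$ be a set of nonzero vectors in $\mathbb R^k$, counted up to scaling, and let $\Gamma$ be a set of edges on $[k]$. Suppose that $\Gamma$ is empty or that $|\Xi|+|\Gamma|\le2k-3$. Then there is a partition of $[k]$ such that every $\xi\in\Xi$ has nonzero sum on some block, and no edge of $\Gamma$ joins two singletons.*

Let $P_X$ be the average of all the $Q_{\mathcal P}$. Take at most $2k-3$ hyperplanes, each of positive probability. For each one with $\gamma\ne0$, put into $\Gamma$ an edge joining two indices in the support of $\gamma$. For each of the others, put $\xi$ into $\Xi$.

The partition $\mathcal P$ from Lemma 3 violates (7) for all these hyperplanes. Their union therefore has $Q_{\mathcal P}$-measure zero. Hence $\operatorname{cov}(P_X)\ge2k-2$, and Theorem 1(a) gives equality.

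**Step 3: The hyperplane probability.** We have $s^2\le k<(s+2)^2$ and $s+2\le k$. Choose a random $S\in\{s,s+2\}$ with $\mathbb ES^2=k$. Since $(S-s)(S-s-2)=0$, its mean is

$$
\bar s=\frac{k+s(s+2)}{2s+2}.
$$

Given $S$, choose $\mathcal P$ uniformly among partitions into $S$ singletons and $(k-S)/2$ pairs. Let $P_X$ be the corresponding mixture of the $Q_{\mathcal P}$.

Two given indices form a block with probability

$$
p=\frac{k-\bar s}{k(k-1)}=\frac1{\kappa(k)}.
$$

They are both singletons with probability $\mathbb E[S(S-1)]/(k(k-1))$, which also equals $p$. By (7), every hyperplane with $\gamma\ne0$ has probability at most $p$.

Now take a hyperplane of positive probability with $\gamma=0$. By (7), $\xi$ has the same number $t\ge1$ of positive and negative entries, and $\mathcal P$ must match the former to the latter. There are $t!$ such matchings. Conditionally on $j$ specified pairs being blocks, symmetry shows that another disjoint pair is a block with probability at most $1/(k-2j-1)$. So the hyperplane has probability at most

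$$
p\,t!\Big/\prod_{j=1}^{t-1}(k-2j-1).
$$

For $t=1$ this is $p$. If $t\ge2$, then $k\ge4$, so $S\ge1$ and $k\ge2t+1$. The denominator is then at least $2^{t-1}(t-1)!\ge t!$. Since $\{u_1=u_2\}$ has probability $p$, we conclude that $\alpha(P_X)=1/\kappa(k)$.

Because $\operatorname{Var}S\le1$, we have $\sqrt{k-1}\le\bar s\le\sqrt k$. Also $\bar s=\sqrt k$ when $k$ is a square. The quantity

$$
k+\sqrt k-\kappa(k)=(k+\sqrt k)\frac{\sqrt k-\bar s}{k-\bar s}
$$

is nonnegative and decreasing in $\bar s$. At $\bar s=\sqrt{k-1}$, we have $\sqrt k-\bar s\le1/(\sqrt k+1)$ and $k-\bar s\ge k/2$. The quantity is therefore at most $2/\sqrt k$.

**Step 4: A design in general position.** Let $p_{\mathcal P}$ be the probability of $\mathcal P$ in Step 3. Draw $\lfloor p_{\mathcal P}(d-k)/p\rfloor$ points from each $Q_{\mathcal P}$, all independently. This gives $\kappa(k)d-O_k(1)$ points at which the two densities agree.

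Every affine subspace has $Q_{\mathcal P}$-measure zero or one. The pairs $(\xi,\gamma)$ satisfying (7) form a space of dimension at most $k$, so a subspace of measure one has dimension at least $d-k$. Almost surely, a point lies in the affine hull of some other points only if that hull has measure one under the point's law.

Suppose $B$ is a minimal affinely dependent set with $|B|\le d+1$. Its hull has dimension $|B|-2$ and lies in a hyperplane $H$. Each point of $B$ lies in the hull of the others. Hence $|B|-2\ge d-k$, and every point of $B$ was drawn from a law with $Q_{\mathcal P}(H)=1$. The second fact gives

$$
|B|\le P_X(H)(d-k)/p\le d-k,
$$

a contradiction. The design is thus in general position almost surely.

**Step 5: Small designs.** We use the classical cube construction of discrete tomography; see [11]. Put $m=1+\lfloor\log_2k\rfloor$. If $L\le dm$, there are nonzero affine functions $\psi_1,\dots,\psi_m$ such that each design point is a zero of one of them. Rescale them so that their $2^m$ subset sums are distinct.

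Use the even subset sums as means in $G_*$ and the odd subset sums in $G$. Add the same $k-2^{m-1}$ further distinct experts to both. Take all variances equal and all logits equal. At a zero of $\psi_j$, adding or removing $j$ is a bijection between even and odd subsets that preserves the mean. Thus $G\sim G_*$, although the experts differ. ∎

### A.3 Proof of Theorem 3

**Step 1: Experts under (a).** Let $G\sim G_*$. A spurious expert would give $\operatorname{cov}(P_X)\le k_*$, so there is none. Hence $|\mathcal E(G)|\le k_*$, and a missing expert is excluded in the same way. This is Hennig's argument.

**Step 2: Experts under (b).** Put $M=\lceil\sqrt k\rceil$. Call an expert *heavy* if it is true and has multiplicity greater than $M$. Call all other members of $\mathcal U$ *light*. There are at most $M$ heavy experts, so a light expert collides with heavy ones at no more than $dM$ design points.

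Suppose some expert is unmatched. It is light, so the light family is nonempty. By Lemma 2, some light $\eta_0$ is isolated in $\mathcal U$ on a set $B$ of at least $L-\Lambda-dM>0$ points. It is therefore both true and fitted, and (1) gives $Z/Z^*=w_{\eta_0}/w_{\eta_0}^*$ on $B$. Define

$$
F_\eta=w_\eta w_{\eta_0}^*-w_\eta^*w_{\eta_0}.
$$

By (1), these functions sum to zero over every class at every point of $B$.

Let $\mathcal S$ be the family of light experts with $F_\eta\not\equiv0$. It is nonempty, because $F_\eta$ has no zeros when $\eta$ is unmatched. By Lemma 2, some $\eta\in\mathcal S$ collides within $\mathcal S$ at no more than $\Lambda$ points. The number of points of $B$ at which its class contains no heavy expert and no other member of $\mathcal S$ is at least

$$
L-2\Lambda-2dM>2M(d+1).
$$

At all these points $F_\eta=0$. Thus $\eta$ is both true and fitted. Since $\eta$ and $\eta_0$ are light, $F_\eta$ is a combination of at most $2M$ exponentials. This contradicts (G2).

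**Step 3: The lower bound.** We use the rigidity theorem of Zhang and Zhang [15, Section 2]:

> If $p_1,\dots,p_m>0$, the numbers $u_i,v_i$ are real, and the coefficients of $t,\dots,t^{2m}$ in $\sum_{i=1}^mp_i\exp(u_it+v_it^2/2)$ vanish, then all $u_i$ and $v_i$ are zero.

The case $m=1$ is immediate. By homogeneity and compactness, if the $p_i$ stay in a compact subset of $(0,\infty)$, the largest of these coefficients in absolute value is at least a constant times $\max_i(|u_i|,|v_i|^{1/2})^{2m}$.

Suppose (4) fails. As in Appendix A.1, there is a sequence $G_n\to G\sim G_*$ with $\varepsilon_n=\mathcal D_2(G_n,G_*)>0$ and $\mathbb E_XV(g_{G_n},g_{G_*})/\varepsilon_n^r\to0$. Steps 1 and 2 give $\mathcal E(G)=\mathcal E(G_*)$. Hence $\varepsilon_n=\max_i\|\eta_i^n-\eta_i\|$ for large $n$. Along a subsequence, one index $j$ attains the maximum, and

$$
(\eta_j^n-\eta_j)/\varepsilon_n\to(\dot a,\dot b,\dot\sigma)\ne0.
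$$

Fix $x$ with $g_G(\cdot|x)=g_{G_*}(\cdot|x)$, and group the atoms by their limit $(\mu,\sigma)=(\mu_i(x),\sigma_i)$. In a group of $m$ atoms, let $u_i$ and $v_i$ be the increments of the means and variances, and put $\rho=\max_i(|u_i|,|v_i|^{1/2})$. By Taylor's formula and $\partial_\sigma f=\frac12\partial_\mu^2f$, the group contributes

$$
\sum_{q=0}^{2m}c_q\,\partial_\mu^qf(\cdot|\mu,\sigma)+O(\rho^{2m+1})
$$

to $g_{G_n}(\cdot|x)-g_G(\cdot|x)$, with the remainder measured in $L^1$. For $q\ge1$, the number $c_q$ is the coefficient of $t^q$ above, with $p_i=\pi_i^n(x)$. Thus $\max_q|c_q|\gtrsim\rho^{2m}$. Proposition 1 now gives, for large $n$,

$$
V\big(g_{G_n}(\cdot|x),g_{G_*}(\cdot|x)\big)\ge c_x\sum_{\text{groups}}\rho^{2m},\qquad c_x>0.
$$

It follows that $\liminf_nV/\varepsilon_n^r>0$ at $x$ whenever the group of $j$ has at most $r/2$ atoms and $(\dot a^\top x+\dot b,\dot\sigma)\ne0$.

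Under (b), this holds outside one hyperplane. Under (a), it holds outside $k_*$ hyperplanes, because the group has at most $k-k_*+1$ atoms wherever $\eta_j$ is isolated. In both cases it holds with positive probability, which contradicts Fatou's lemma. This proves (4), and Proposition 2 gives the rate. ∎

### A.4 Proof of Theorem 4

Put $q=\lfloor\sqrt k\rfloor$. We perturb the replication of [15] so that the copies absorb the weight of another expert.

**Step 1: Interpolation by $q$ exponentials.** For this step, enlarge the design to $q(d+1)$ points in general position. Choose a vector $e$ for which the numbers $e^\top x_l$ are distinct. Consider the map

$$
(\lambda_1,\dots,\lambda_q)\longmapsto\Big(\sum_{j=1}^q\exp\lambda_j(x_l)\Big)_l
$$

on $q$-tuples of affine functions. At $\lambda_j(x)=jt\,e^\top x$, its Jacobian is square, with column blocks $\exp(jt\,e^\top x_l)(1,x_l^\top)$. Laplace expansion gives its determinant as

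$$
\sum_{(I_1,\dots,I_q)}\pm\prod_{j=1}^q\det(1,x_l^\top)_{l\in I_j}\ \exp\Big(t\sum_{j=1}^q j\sum_{l\in I_j}e^\top x_l\Big).
$$

The sum runs over ordered partitions into sets of size $d+1$. All coefficients are nonzero by general position. The exponent has a unique maximizer, namely the partition that sorts the points by $e^\top x_l$. So the determinant is nonzero for large $t$.

Fix such a $t$, and put $\phi(x)=\sum_j\exp(jt\,e^\top x)$. By the inverse function theorem, every function on the original design that is close enough to $\phi$ is the restriction of a sum of $q$ exponentials of affine functions.

**Step 2: Removing an expert.** Split the design into sets $B_1,\dots,B_q$ of at most $d$ points. Choose distinct nonzero affine functions $\mu_j$ vanishing on $B_j$, and put $\mu_0=0$. Let $G_*$ have means $\mu_0,\dots,\mu_q$, unit variances and logits $\lambda_0^*,\dots,\lambda_q^*$ with any prescribed slopes.

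Take the intercept of $\lambda_0^*$ sufficiently negative. By Step 1, for each $j\in[q]$ there are affine functions $\lambda_{j1},\dots,\lambda_{jq}$ such that, on the design,

$$
\sum_{i=1}^qe^{\lambda_{ji}}=\phi\,\big(1+e^{\lambda_0^*-\lambda_j^*}\mathbf 1_{B_j}\big).
$$

Let $G$ have $q^2\le k$ atoms, with logits $\lambda_j^*+\lambda_{ji}$, means $\mu_j$ and unit variances. Since $\mu_j=\mu_0$ on $B_j$, the numerator of $g_G$ at every design point is $\phi$ times that of $g_{G_*}$. Integrating over $y$ gives the same relation between the denominators. Thus $G\sim G_*$, and expert $0$ is missing. ∎

## B Proofs of Auxiliary Results

### B.1 Proofs of Propositions 1 and 2

The function $\partial_\mu^qf(\cdot|\mu,\sigma)$ is a polynomial of degree $q$ times the Gaussian density. In a nontrivial linear combination, take the largest variance that occurs, and then the largest mean with that variance. The corresponding term dominates as $y\to\infty$, so the combination is not zero. This proves Proposition 1.

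Since $X$ is bounded and $\Theta$ is compact, $\sqrt{g_G(y|x)}$ is Lipschitz in the atoms with constant at most $Ce^{-cy^2}$, uniformly in $x$. The root densities therefore have bracketing entropy $O(\log(1/\varepsilon))$ in $L^2(P_X\otimes dy)$. Under this entropy bound, [14, Theorem 7.4] shows that the joint Hellinger error of the MLE exceeds $C\sqrt{\log n/n}$ with probability $O(n^{-c})$, as in [12, Appendix B.2]. That error is $(\mathbb E_Xh^2)^{1/2}\ge\mathbb E_Xh$, which proves Proposition 2. ∎

### B.2 Almost Every Design Is Generic

Property (G1) excludes countably many algebraic hypersurfaces. For (G2), we use a dimension count in the manner of Sontag [13].

Put $p=m(d+1)$, and write the exponential sums as $F_\vartheta$ with $\vartheta\in\mathbb R^p$. Suppose $F_\vartheta\not\equiv0$ vanishes at $x_1,\dots,x_{p+1}$. By analyticity, there are multi-indices $\gamma_l$ such that

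$$
\partial_x^{\gamma_l}F_\vartheta(x_l)=0,\qquad\nabla_x\partial_x^{\gamma_l}F_\vartheta(x_l)\ne0.
$$

For fixed multi-indices, these conditions define a submanifold of $\mathbb R^p\times\mathbb R^{d(p+1)}$ of dimension $d(p+1)-1$. Its projection to $\mathbb R^{d(p+1)}$ is null. A countable union over $m$, the multi-indices and the subsets of design points finishes the proof. ∎

### B.3 Proof of Lemma 1

Group the experts into *types* according to the function $\Delta_i$. There are $T\ge2$ types, of sizes $k_1,\dots,k_T$. Choose a representative $i_\tau$ of each type. Let $E_\tau$ be the event that $i_\tau$ collides with no expert of another type. By (2), almost surely on $E_\tau$ we have $\Delta_{i_\tau}(X)=c(X)$. Hence, for $\tau\ne\tau'$, the event $E_\tau\cap E_{\tau'}$ lies in a hyperplane up to a null set.

There are $2k-3$ pairs of experts that meet $\{i_1,i_2\}$. Their collision hyperplanes cover the complement of $E_1\cap E_2$. Thus $\operatorname{cov}(P_X)\le2k-2$.

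For the second claim we use the second-moment argument behind Corrádi's lemma [3]. Suppose $\alpha=\alpha(P_X)<1/(k+\sqrt k)$, and put $\varepsilon=1-k\alpha$. Then $1/(\sqrt k+1)<\varepsilon\le1$. The count $N=\sum_\tau\mathbf 1_{E_\tau}$ satisfies

$$
\mathbb EN\ge\sum_\tau\big(1-(k-k_\tau)\alpha\big)=1+(T-1)\varepsilon,\qquad\mathbb E[N(N-1)]\le T(T-1)\alpha.
$$

Since $\mathbb E[N(N-1)]\ge\mathbb EN(\mathbb EN-1)$ and $T\le k$,

$$
\alpha\ge\varepsilon\,\frac{1+(T-1)\varepsilon}{T}\ge\varepsilon\,\frac{1+(k-1)\varepsilon}{k}>\frac1{\sqrt k+1}\cdot\frac1{\sqrt k}.
$$

This contradicts the assumption on $\alpha$. ∎

### B.4 Proof of Lemma 2

Experts with different variances never collide. It is therefore enough to consider a set $\mathcal S$ of $m$ distinct affine functions, with $2\le m\le2k$. Put $D=d+1$. For $W\subseteq\mathcal S$, define

$$
R_l(W)=|W|-|\{\psi(x_l):\psi\in W\}|,\qquad R(W)=\sum_lR_l(W).
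$$

At most $2R_l(\mathcal S)$ members collide at $x_l$. So it suffices to prove

$$
R(\mathcal S)\le K\,m\log m \tag{8}
$$

for $K=4D\log(3\log m)$ and for $K=D+m^2$.

**First bound.** We adapt the planar strategy of [10, 11], which passes to a minimal dense subgraph and connects it using few directions. Let $K=4D\log(3\log m)$, and suppose (8) fails. Choose a minimal nonempty $W$ with $R(W)>K|W|\log|W|$. Then $|W|\ge2$, and every nonempty proper subset $A$ satisfies

$$
R(W)-R(A)-R(W\setminus A)>K|A|\log(|W|/|A|).
$$

The contribution of $x_l$ to the left side is the number of values taken there by both $A$ and $W\setminus A$. It is at most $|A|$. Hence at least $K\log(|W|/|A|)$ design points link $A$ to its complement.

For $J\subseteq[L]$, join two members of $W$ if they agree at some $x_l$ with $l\in J$. Let $N=N(J)$ be the number of connected components, and call them $A_1,\dots,A_N$. Adding an index lowers $N$ by at least half the number of components that it links to others. By Jensen's inequality,

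$$
\sum_l\big[N(J)-N(J\cup\{l\})\big]\ge\frac K2\sum_{j=1}^N\log\frac{|W|}{|A_j|}\ge\frac K2N\log N.
$$

Consequently,

$$
\sum_l\big[\log N(J)-\log N(J\cup\{l\})\big]\ge\frac K2\log N(J).
$$

Let $J_t$ contain each index independently with probability $t$, and put $F(t)=\mathbb E\log N(J_t)$. Since $N(J)$ is nonincreasing in $J$,

$$
-F'(t)=\sum_l\mathbb E\big[\log N(J_t\setminus\{l\})-\log N(J_t\cup\{l\})\big]\ge\frac K2F(t).
$$

Thus $F(1/(2D))\le e^{-K/(4D)}\log m=1/3$. The set $J_{1/(2D)}$ therefore connects $W$ with probability at least $1-1/(3\log2)>1/2$. Splitting $[L]$ at random into $2D$ groups shows that there are $D$ disjoint groups, each of which connects $W$.

Consider the following linear system in unknown affine functions $(\chi_\psi)_{\psi\in W}$:

$$
\chi_\psi(x_l)=\chi_{\psi'}(x_l)\quad\text{whenever}\quad\psi(x_l)=\psi'(x_l).
$$

Keep this list of equations, but move all points of the $j$th connecting group to the $j$th vertex of a nondegenerate simplex. The system then forces all the $\chi_\psi$ to be equal, so its kernel has dimension $D$.

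The minors of the system are integer polynomials in the design coordinates. By (G1), its kernel at the original design also has dimension at most $D$. That kernel contains all constant families as well as the nonconstant family $\chi_\psi=\psi$, a contradiction.

**Second bound.** We use the discrete Brascamp–Lieb inequality for vector spaces [2, Section 3]:

> Let $\varphi_l$ be linear maps on a finite-dimensional vector space $U$, and let $s_l\in[0,1]$. If $\dim U'\le\sum_ls_l\dim\varphi_l(U')$ for every subspace $U'$, then $|E|\le\prod_l|\varphi_l(E)|^{s_l}$ for every nonempty finite $E\subseteq U$.

Its use here follows the list recovery argument of [1].

Let $K=D+m^2$. If $L\le K$, then (8) follows from $R(\mathcal S)\le L(m-1)$. Assume $L>K$. Let $U$ be the span of $\mathcal S$. Let $U_l$ be spanned by those differences of members of $\mathcal S$ that vanish at $x_l$.

Take a subspace $U'\subseteq U$ of dimension $j\ge1$, and extend a basis of it to a basis of $U$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by two sets of numbers: the at most $m^2$ coordinates of the members of $\mathcal S$ in this basis, and the $jD$ coefficients of the first $j$ basis functions.

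Each space $U'\cap U_l$ has a basis of affine functions with coefficients in $\mathbb F$. They all vanish at $x_l$, so their linear parts are independent. Thus the coordinates of $x_l$ have transcendence degree at most $d-\dim(U'\cap U_l)$ over $\mathbb F$. By (G1),

$$
\sum_l\dim(U'\cap U_l)\le m^2+jD\le Kj.
$$

The quotient maps $\varphi_l:U\to U/U_l$ therefore satisfy the hypothesis of the inequality with $s_l=1/(L-K)$. Since $|\varphi_l(\mathcal S)|=m-R_l(\mathcal S)$,

$$
(L-K)\log m\le\sum_l\log\big(m-R_l(\mathcal S)\big)\le L\log m-R(\mathcal S)/m.
$$

This is (8). ∎

### B.5 Proof of Lemma 3

We use induction on $k$. If $\Gamma$ is empty, take all blocks to be singletons.

Call a pair $\{i,j\}$ *blocked* if $\Xi$ contains a multiple of $e_i-e_j$, where $e_1,\dots,e_k$ is the standard basis. Call it *free* otherwise. To *contract* a free pair, merge its two indices, add the corresponding coordinates of every vector, and delete the edges meeting the pair. All vectors remain nonzero, and a solution of the contracted instance gives a solution of the original one. It is therefore enough to find a contraction that empties $\Gamma$ or lowers $|\Xi|+|\Gamma|$ by two.

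Take $ij\in\Gamma$. There are $2k-3$ pairs meeting $\{i,j\}$, and $|\Xi|\le2k-4$. So one of them is free, say $\{i,h\}$. If $ij$ is the only edge, contract this pair. If some free pair meets two edges, contract that pair. We may now assume that $\Gamma$ has at least two edges and that every pair meeting two edges is blocked.

Suppose $j$ lies in a second edge. Then all pairs containing $j$ are blocked, so $h\ne j$. Contracting $\{i,h\}$ deletes $ij$ and identifies $e_j-e_i$ with $e_j-e_h$. The count drops by two.

Otherwise $j$ lies in no other edge. Neither does $i$, because $\{i,h\}$ is free. So there is an edge $i'j'$ disjoint from $ij$, and the four pairs between these edges are blocked. If $\{i,j\}$ is free, contracting it deletes $ij$ and identifies $e_i-e_{i'}$ with $e_j-e_{i'}$. Again the count drops by two.

In the remaining case $\{i,j\}$ is blocked, so $h\ne j$. Make $j$ a singleton block, discard all vectors with nonzero $j$th coordinate, and contract $\{i,h\}$. The discarded vectors have nonzero sum on $\{j\}$. They include $e_j-e_i$, $e_j-e_{i'}$ and $e_j-e_{j'}$. The only edge at $j$ is $ij$, which the contraction deletes. The number of indices has dropped by two and the count by at least four, so the induction hypothesis applies. ∎
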